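# Divergence of fictitious play in finite-horizon linear–quadratic stochastic differential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the convergence theory for fictitious play, understood as simultaneous best response to the previous iterate, extends from compact action sets to linear–quadratic stochastic differential games. It does not, even when all players minimize the same strictly convex cost. We construct such a game with three players, a two-dimensional state and separable control costs. On every horizon it has a stabilizing linear initial policy from which the first player's value tends to infinity at least geometrically. Within this class, both the number of players and the dimension are minimal. The construction also works for any relative weight $\theta\in(0,1]$ on the opponents' control costs. For a scalar three-player family with coupled control costs, started from the zero policy, we determine the exact coupling threshold for convergence throughout the family.

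## 1 Introduction

Closed-loop Nash equilibria of stochastic differential games (SDG) are described by coupled systems of Hamilton–Jacobi–Bellman equations or forward-backward stochastic differential equations. Fictitious play replaces such a system by a sequence of control problems. In each round, all players respond optimally to the policies of the previous round. The name goes back to Brown [2], whose procedure averages past play. We follow the SDG literature [1, 3, 4], where there is no averaging.

Han, Hu and Long [4] proved convergence under Lipschitz assumptions. Andersson, Andersson and Ljung [1] treated the fully coupled formulation. They obtain geometric convergence for compact action sets under a gradient bound or a smallness condition. Under the gradient bound, the rate is super-exponential when the Hamiltonian minimizers do not depend on the opponents' actions. They also assume, without verifying it, that the Markov maps of the iterates are uniformly Lipschitz. Their experiment uses a linear–quadratic (LQ) game outside these hypotheses, and they close by suggesting that convergence may hold more widely.

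The closest negative results that we know concern local instability on an infinite horizon. Mazumdar, Ratliff, Jordan and Sastry [10] found equilibria of LQ games that policy gradient methods avoid. Handwerker, Günther, Thömmes, Varga and Hohmann [5] showed that control-dependent noise can make an equilibrium repelling for iterated best responses. Local instability cannot occur in the finite-horizon setting considered here (Remark 2.1). On a finite horizon, Hutzenthaler, Kruse and Nguyen [6] proved sharp lower bounds for Picard iterations of Lipschitz backward equations, but these iterations always converge.

In the present work, we show that fictitious play can diverge on a finite horizon with additive noise. Our main example is the regulator

$$
dX_t=\left[\begin{pmatrix}1\\1\end{pmatrix}a^1_t+\begin{pmatrix}1\\-1\end{pmatrix}a^2_t+\begin{pmatrix}2\varepsilon&0\\0&\varepsilon\end{pmatrix}a^3_t\right]dt+dW_t,
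$$

in which three players minimize the common cost

$$
\frac12\,\mathbb E\int_0^T\big(|X_t|^2+|a_t^1|^2+|a_t^2|^2+|a_t^3|^2\big)\,dt .
$$

The joint optimum is its unique linear feedback equilibrium. Nevertheless, for small $\varepsilon$ and every $T>0$, there is a stabilizing initial policy from which player 1's value in round $m$ is at least a constant times $(c/\varepsilon)^{m/6}$. After a change of control variables, this is a game of the form [1, Example 2.4] started from the zero policy. It has the structure that gives the super-exponential rate in [1]. Hence neither conclusion of [1] extends to its own LQ class. To our knowledge, this is the first example of divergence for closed-loop, finite-horizon LQ games with identical interests.

The mechanism is a cycle of six rounds. Players 1 and 2 imitate each other and thereby destabilize one coordinate. Player 3 stabilizes it with a weak actuator at great expense. To reduce that expense, players 1 and 2 raise their gains by a factor of order $1/\varepsilon$. The same then happens in the other coordinate. Each cycle runs on a faster time scale than the last, so infinitely many cycles fit into any horizon. The individual responses rest on classical asymptotics of expensive and cheap control and on singular perturbation ideas [7, 8]. We prove the time-dependent versions that we need.

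Section 2 contains the setting, the convergence results that give minimality, and the examples. Section 3 contains the divergence analysis and the main theorem. Section 4 establishes the threshold for the scalar family.

## 2 General setting and preliminaries on LQ games

### 2.1 Notation and Riccati equations

We write $s=T-t$ for the remaining time, and a prime for $d/ds$. The Euclidean and Frobenius norms are denoted by $|\cdot|$ and the spectral norm by $\|\cdot\|$.

Asymptotic notation refers to $\varepsilon\to0$ and is uniform on the stated interval. For positive $g$, the relation $f\asymp g$ means $cg\le f\le Cg$ with constants $c,C>0$. We set

$$
L=(\log\varepsilon)^2,\qquad I_j=[-jL,0].
$$

Then $\sqrt\varepsilon L\to0$, and $e^{-cL}$ is eventually smaller than every power of $\varepsilon$.

Consider the equation

$$
P'=Q+A^\top P+PA-PBB^\top P, \tag{2.1}
$$

with continuous $A$, continuous $Q\ge0$ and constant $B$. We use two standard facts [8, Chapter 3].

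**(R1)** If $P(s_0)\ge0$, the solution exists for $s\ge s_0$. The number $x^\top P(s)x$ is the minimum of

$$
\int_0^{s-s_0}\big(x_t^\top Q(s-t)x_t+|a_t|^2\big)dt+x_{s-s_0}^\top P(s_0)x_{s-s_0}
$$

subject to $\dot x_t=A(s-t)x_t+Ba_t$ and $x_0=x$. In particular, $P(s)$ is nonnegative and monotone in $P(s_0)$.

**(R2)** If the coefficients are constant, $(A,B)$ is controllable and $Q>0$, there is exactly one nonnegative stationary solution, and it makes $A-BB^\top P$ stable.

The next two lemmas say that solutions forget their initial values, however large these are.

**Lemma 2.1.** *Let $y\ge0$ solve $y'=f+2by-y^2$ on $[0,\ell]$, with $f,b$ continuous. For constants $\bar f>0$ and $\bar b$, put $D=(\bar f+\bar b^2)^{1/2}$ and $Y=\bar b+D$. Then*

$$
\begin{aligned}
f\le\bar f,\ b\le \bar b\quad&\Longrightarrow\quad y(\ell)\le Y+\frac{2D}{e^{2D\ell}-1}\le Y+\frac1\ell,\\
f\ge\bar f,\ b\ge \bar b\quad&\Longrightarrow\quad y(\ell)\ge Y-\frac{8D^3}{\bar f}e^{-2D\ell}.
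\end{aligned}
$$

*Proof.* For the upper bound, compare with the constant-coefficient solution $\bar b+D\coth(Ds)$. For the lower bound, compare with the constant-coefficient solution $\bar y$ starting from zero. It satisfies

$$
\frac{Y-\bar y}{\bar y+\bar f/Y}=\frac{Y^2}{\bar f}e^{-2Ds},
$$

and both $Y$ and $\bar y+\bar f/Y$ are at most $2D$. ∎

In particular, suppose that $\ell\ge L$, $f=\bar f+O(\delta)$ and $b=\bar b+O(\delta)$, where $\bar f\asymp1$, $\bar b=O(1)$ and $\varepsilon\le\delta=o(1)$. Then

$$
y(\ell)=\bar b+\sqrt{\bar f+\bar b^2}+O(\delta). \tag{2.2}
$$

**Lemma 2.2.** *Let $(\bar A,B)$ be controllable and $\bar Q\ge0$. Suppose that (2.1), with these constant coefficients, has exactly one nonnegative stationary solution $\bar P$. For every $\delta_0>0$ there are $\ell,\delta>0$ with the following property. If $A$ and $Q\ge0$ are within $\delta$ of $\bar A$ and $\bar Q$ on $[0,\ell]$, then every nonnegative solution of (2.1) on $[0,\ell]$ satisfies $|P(\ell)-\bar P|\le\delta_0$.*

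*Proof.* For small $\delta$, the controllability Gramian over a unit interval is uniformly invertible. Steering the state to zero in (R1) gives $P(1)\le CI$, with $C$ independent of $P(0)$.

Let $\Pi_\lambda$ be the constant-coefficient solution starting from $\lambda I$. On $[1,\ell]$, the matrix $P$ lies between the solutions started at time $1$ from $0$ and $CI$. For fixed $\ell$, these tend to $\Pi_0(\cdot-1)$ and $\Pi_C(\cdot-1)$ as $\delta\to0$. It therefore suffices to show that $\Pi_0(s)$ and $\Pi_C(s)$ tend to $\bar P$.

By controllability, the increasing limit $\Pi_\infty(s)=\lim_{\lambda\to\infty}\Pi_\lambda(s)$ is finite for $s>0$. It is a solution, and it dominates every nonnegative solution on $[0,\infty)$, including its own forward shifts. Hence it is nonincreasing. Similarly, $\Pi_0$ is nondecreasing. Both converge to nonnegative stationary solutions, hence to $\bar P$, and $\Pi_C$ lies between them. ∎

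### 2.2 The game and its best responses

There are $N$ players with actions $a^i\in\mathbb R^{d_i}$, stacked into a vector $a$. With $B=(B_1,\dots,B_N)$, the state in $\mathbb R^n$ satisfies

$$
dX_t=(FX_t+Ba_t)\,dt+dW_t,
$$

where $W$ is a standard Brownian motion. Player $i$ minimizes

$$
\frac12\,\mathbb E\left[\int_0^T\big(X_t^\top Q^iX_t+a_t^\top R^ia_t\big)dt+X_T^\top G^iX_T\right],
$$

where $Q^i,R^i,G^i\ge0$ and the diagonal block $R^i_{ii}$ is the identity. The game has *identical interests* if these matrices do not depend on $i$.

Let $\Gamma$ have blocks $\Gamma_{ij}=R^i_{ij}$ for $i\ne j$ and zero diagonal blocks. We assume $\|\Gamma\|<1$, which is the contraction condition $L^a_\kappa<1$ of [1]. The structural condition for the super-exponential rate in [1] is $\Gamma=0$.

A linear policy is $a_t=-K(T-t)X_t$ with a continuous gain $K=(K^i)_i$. Let $K^{-i}$ be $K$ with its $i$th block replaced by zero, and put $A_i=F-BK^{-i}$. By standard LQ theory [11, Chapter 6], the best response of player $i$ among square-integrable adapted controls is linear. Its gain $K^{i,+}$ is given by

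$$
\begin{aligned}
(P^i)'&=Q^i+(K^{-i})^\top R^iK^{-i}+A_i^\top P^i+P^iA_i-(K^{i,+})^\top K^{i,+},\\
K^{i,+}&=B_i^\top P^i-(\Gamma K)^i,\qquad P^i(0)=G^i .
\end{aligned}\tag{2.3}
$$

The solution exists and is nonnegative on $[0,T]$. A *linear equilibrium* is a fixed point of $K\mapsto K^+$, and fictitious play is the iteration $K^{m+1}=(K^m)^+$. The value computed by player $i$ in round $m\ge1$ is

$$
V^{i,m}(0,x)=\frac12x^\top P^{i,m}(T)x+\frac12\int_0^T\operatorname{Tr}P^{i,m}(s)\,ds. \tag{2.4}
$$

If $V^i$ is the equilibrium value, the error $\Psi^m$ estimated in [1, Theorem 3.1] is at least $|V^{i,m}(0,x_0)-V^i(0,x_0)|^2$.

We use two changes of variables.

**Initial policy.** For a constant gain $K^0$, the substitution $\tilde a=a+K^0x$ turns $K^0$ into the zero policy. It preserves values and best responses. It changes $F$ and the state costs, and it adds state–control cross terms, as permitted in [1, Example 2.4].

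**Scaling.** To *rescale at $(s_0,M)$* means to replace every gain $K$ by $M^{-1}K(s_0+\cdot/M)$, and likewise every $P^i$. This preserves the differential equations in (2.3), with $F$ and $Q^i$ replaced by $F/M$ and $Q^i/M^2$.

### 2.3 Bounded iterates

The following criterion is the usual weighted-norm argument for waveform relaxation [9].

**Proposition 2.1.** *There is at most one linear equilibrium. Fictitious play converges uniformly to a linear equilibrium if and only if $\sup_{i,m,s}\|P^{i,m}(s)\|<\infty$. In that case the convergence is at least geometric.*

*Proof.* If $K$ ranges over a bounded set, then so does $P^i$, because player $i$ can choose the zero control. On such a set, Gronwall's lemma gives

$$
|K^+-\tilde K^+|(s)\le\|\Gamma\|\,|K-\tilde K|(s)+C\int_0^s|K-\tilde K|(r)\,dr. \tag{2.5}
$$

Thus the best-response map contracts distances in the norm $\sup_s e^{-\lambda s}|K(s)|$ for large $\lambda$. This proves uniqueness and the convergence of every bounded orbit. Finally, bounded $P^{i,m}$ give bounded gains, since then $|K^{m+1}|\le C+\|\Gamma\|\,|K^m|$. ∎

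**Remark 2.1.** The norm $\|P^{i,m}\|$ is the spatial Lipschitz constant of $D_xV^{i,m}$. Hence the spatial part of the uniform Lipschitz hypothesis of [1] is here equivalent to convergence. Estimate (2.5) also shows that a linear equilibrium attracts all sufficiently close initial gains.

With identical interests, $R=I+\Gamma$ is positive definite. The jointly optimal feedback then exists on every horizon and is the linear equilibrium.

**Proposition 2.2.** *Assume identical interests. Suppose either that $N=2$, or that $n=1$ and $\Gamma=0$. Then fictitious play converges from every linear policy on every horizon.*

*Proof.* Let $N=2$. Player 1 can answer $K^{2,m}$ with $K^{1,m-1}$, and this profile has cost matrix $P^{2,m}$. Hence $P^{1,m+1}\le P^{2,m}$ for $m\ge1$. The same holds with the players exchanged, so the iterates are bounded.

Let $n=1$ and $\Gamma=0$. For $m\ge1$, the function $P=P^{i,m+1}$ solves

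$$
P'=Q+2FP-|B_i|^2P^2+\sum_{j\ne i}|B_j|^2P^{j,m}(P^{j,m}-2P).
$$

Let $U'=Q+2|F|U$ with $U(0)=\max_{j,s}P^{j,1}(s)$. If all $P^{j,m}\le U$, then $U$ is a supersolution of this equation. By induction all iterates are at most $U$. In both cases Proposition 2.1 applies. ∎

### 2.4 Examples of games

**Example 2.1 (The planar game).** Let $N=3$, $n=2$, $F=0$, $G^i=0$ and

$$
B_1=\begin{pmatrix}1\\1\end{pmatrix},\qquad B_2=\begin{pmatrix}1\\-1\end{pmatrix},\qquad B_3=\operatorname{diag}(\varepsilon_1,\varepsilon_2),\qquad \varepsilon_1=\frac\varepsilon\eta,\quad\varepsilon_2=\varepsilon,
$$

where $0<\varepsilon\le\min\{1,\eta\}$. For $q\ge0$ and $\theta\in(0,1]$, the running cost of player $i$ is

$$
\frac12\Big(q|x|^2+|a^i|^2+\theta\sum_{j\ne i}|a^j|^2\Big).
$$

Here $\Gamma=0$. Equal action dimensions, as in [1], are obtained by appending zero columns to $B_1$ and $B_2$.

For $\theta=1$ the interests are identical, so the linear equilibrium exists on every horizon. For $\theta<1$ it exists at least when $qT^2\le1/6$. Indeed, insert $K^j=B_j^\top P^j$ in (2.3) and use $\|B_j\|^2\le2$. The function $y=\max_i\|P^i\|$ then satisfies $y(s)\le\int_0^s(q+14y^2)$, so it stays finite while $\sqrt{14q}\,s<\pi/2$.

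**Example 2.2 (The scalar game).** Let $\varepsilon>0$, $|\rho|<1$ and

$$
dX_t=(X_t+a_t^1+a_t^2+\varepsilon a_t^3)\,dt+dW_t.
$$

The three players have zero terminal cost and the common running cost

$$
\frac12\big(x^2+(a^1)^2+(a^2)^2+2\rho a^1a^2+(a^3)^2\big).
$$

Here $\|\Gamma\|=|\rho|$, and the linear equilibrium exists on every horizon.

## 3 Fictitious play and its divergence

Throughout this section we consider Example 2.1 with a fixed $\theta\in(0,1]$.

### 3.1 A reformulation of the iteration

Consider gains of the form

$$
K^1=(\alpha,\beta),\qquad K^2=(\alpha,-\beta),\qquad K^3=\operatorname{diag}(v,w).
$$

Player 3 faces the drift matrix $-2\operatorname{diag}(\alpha,\beta)$ and the state cost $qI+2\theta\operatorname{diag}(\alpha^2,\beta^2)$. The response is therefore diagonal, and it is determined by

$$
z'=\varepsilon_i^2(q+2\theta k^2)-4kz-z^2, \tag{3.1}
$$

where $(k,z)=(\alpha,\varepsilon_1v^+)$ for $i=1$ and $(k,z)=(\beta,\varepsilon_2w^+)$ for $i=2$.

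The response of player 1 is $(\alpha^+,\beta^+)=B_1^\top P$, where $P$ solves (2.1) with $B=B_1$ and

$$
A=-\operatorname{diag}(\varepsilon_1v,\varepsilon_2w)-B_2K^2,\qquad Q=qI+\theta\operatorname{diag}(v^2,w^2)+\theta(K^2)^\top K^2. \tag{3.2}
$$

Reflection in the first coordinate axis shows that player 2 responds with $(\alpha^+,-\beta^+)$. The form of the gains is thus preserved, and we write $(\alpha_m,\beta_m,v_m,w_m)$ for round $m$.

### 3.2 Choice of parameters

Define

$$
\psi(x)=\sqrt{x^2+\theta}-x,\qquad c_0=\psi(1),\qquad \varphi(\sigma)=\sqrt{(\sigma+2)^2+\theta-3}-1-\sigma .
$$

On $[0,\infty)$, the function $\varphi$ is increasing and concave, with $0<\varphi<1$. For $\sigma>1$ put

$$
r=\frac{\sigma}{\varphi(\sigma)},\qquad \omega=\frac{r-1}{r+1},\qquad c_1=\psi(1/\omega),\qquad c_2=\psi(\omega),\qquad H(\sigma)=\frac{\eta\,r\,c_2}{c_0}.
$$

The map $H$ will describe how the ratio $\sqrt\theta\,v/\beta$ changes over one cycle.

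**Lemma 3.1.** *There are $\eta>0$ and a compact interval $\mathcal S\subset(1,\infty)$ such that $H(\mathcal S)\subset\operatorname{int}\mathcal S$ and $(r-1)c_2\ne2$ on $\mathcal S$. For $\theta=1$ one can take $\eta=1/2$ and $\mathcal S=[2,5/2]$.*

*Proof.* Since $\varphi$ is concave and $\varphi(0)>0$, both $r$ and $\omega$ increase strictly with $\sigma$. Moreover, $\psi(\omega)$ decreases and $\omega\psi(\omega)$ increases with $\omega$. This has three consequences.

- The ratio $H(\sigma)/\sigma=\eta\psi(\omega)/(c_0\varphi(\sigma))$ is strictly decreasing.
- The function $H=\frac{\eta}{c_0}\frac{r(r+1)}{r-1}\,\omega\psi(\omega)$ is increasing where $r\ge1+\sqrt2$.
- The function $(r-1)c_2=(r+1)\omega\psi(\omega)$ is strictly increasing, so it equals $2$ at most once.

Choose a nondegenerate interval $\mathcal S=[\sigma_-,\sigma_+]\subset[3,\infty)$ that avoids this point. Choose $\eta$ so that $H$ fixes its midpoint. Then $\sigma_-<H(\sigma_-)\le H(\sigma_+)<\sigma_+$.

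For $\theta=1$, $\eta=1/2$ and $\mathcal S=[2,5/2]$, evaluation at the endpoints gives $r>2.69$ and $(r-1)c_2<1.35$ on $\mathcal S$. It also gives $H(2)=2.087\ldots$ and $H(5/2)=2.356\ldots$ ∎

We fix $\eta$ and $\mathcal S$ from now on.

### 3.3 Divergence analysis

The analysis has three steps. We first compute the response of player 3. We then compute the response of player 1, for gains of comparable size and for gains of different sizes. Finally, we combine six rounds into a cycle that reproduces its own hypothesis at a larger scale.

In Lemmas 3.2–3.4 we work in rescaled variables with $q\le\varepsilon$. Hypotheses hold on $I_j$, for some $1\le j\le8$, and conclusions hold on $I_{j-1}$. The responses may come from any nonnegative solutions of the Riccati equations on $I_j$. No bound is assumed at the left endpoint. Barred quantities are constant in time. The implicit bounds in each conclusion depend only on $\theta$, $\eta$ and the bounds in the hypotheses.

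#### 3.3.1 The response of player 3

**Lemma 3.2.** *Let $k$ and $z$ be as in (3.1).*

*(i) If $k\asymp\Lambda$ with $\Lambda\in\{1,1/\varepsilon\}$, then the response gain satisfies $z/\varepsilon_i=O(\varepsilon\Lambda)$.*

*(ii) If $k=-\bar k+o(1)$ with $\bar k\asymp1$, then $z=4\bar k+o(1)$ and $z'=O(1)$.*

*Proof.* Apply Lemma 2.1 with $\ell=L$. In (i), take $\bar f=C\varepsilon^2\Lambda^2$ and $\bar b=-c\Lambda$. Then $Y\le\bar f/(2|\bar b|)=O(\varepsilon^2\Lambda)$, and the exponential term is smaller.

In (ii), we have $f\asymp\varepsilon^2$ and $b=2\bar k+o(1)$. Both exponential terms are $O(\varepsilon^{-2}e^{-cL})=o(1)$. The bound on $z'$ follows from (3.1). ∎

#### 3.3.2 The response of player 1

**Lemma 3.3.** *Assume $w=o(1)$.*

*(i) If $(\alpha,\beta,\sqrt\theta\,v)=(0,1,\sigma)+o(1)$ with a constant $\sigma\asymp1$, then*

$$(\alpha^+,\beta^+)=(\sigma,\varphi(\sigma))+o(1).$$

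*(ii) If $(\alpha,\beta,v)=(\bar\alpha,\bar\beta,0)+o(1)$ with $\bar\alpha=O(1)$ and $\bar\alpha-|\bar\beta|\asymp1$, then*

$$
(\alpha^+,\beta^+)=\psi\Big(\frac{\bar\alpha+\bar\beta}{\bar\alpha-\bar\beta}\Big)\,(\bar\alpha,-\bar\beta)+o(1).
$$

*Proof.* We verify the hypotheses of Lemma 2.2 for the limiting coefficients in (3.2). The errors are uniform because the parameters range over compact sets and the limiting gains are continuous in them.

In (i),

$$
\bar A=\begin{pmatrix}0&1\\0&-1\end{pmatrix},\qquad \bar Q=\operatorname{diag}(\sigma^2,\theta).
$$

Since $\bar AB_1=B_2$, fact (R2) applies. Write $(k_1,k_2)=B_1^\top\bar P$. The stationary equation reads

$$
k_1^2=\sigma^2,\qquad \bar P_{11}-\bar P_{12}=k_1k_2,\qquad \theta+2(\bar P_{12}-\bar P_{22})=k_2^2.
$$

Using $k_1=\bar P_{11}+\bar P_{12}$ and $k_2=\bar P_{12}+\bar P_{22}$, we get $k_2^2+2(1+k_1)k_2=2k_1+\theta$. The closed-loop matrix has determinant $2k_1$ and trace $-(1+k_1+k_2)$. Stability therefore selects $(k_1,k_2)=(\sigma,\varphi(\sigma))$.

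In (ii), put $\bar K=(\bar\alpha,-\bar\beta)$, so that $\bar A=-B_2\bar K$ and $\bar Q=\theta\bar K^\top\bar K$. The pair $(\bar A,B_1)$ is controllable because $\bar KB_1\ne0$.

Let $\bar P\ge0$ be stationary and let $\bar Kx=0$. Multiplying the equation by $x$ on both sides gives $B_1^\top\bar Px=0$. Applying it to $x$ then gives $B_2^\top\bar Px=0$. Hence $\bar Px=0$, and $\bar P=\lambda\bar K^\top\bar K$ with

$$
\theta-2(\bar\alpha+\bar\beta)\lambda-(\bar\alpha-\bar\beta)^2\lambda^2=0.
$$

There is exactly one nonnegative root. The gain $\lambda(\bar\alpha-\bar\beta)\bar K$ is the stated one. ∎

In the next lemma, the response $\beta^+$ is of order $1/\varepsilon$, while $\alpha^+$ must be found to within $o(1)$.

**Lemma 3.4.** *Let $\zeta$ be a function with $\zeta\asymp1$ and $\zeta'=O(1)$. Assume $v=o(1)$ and $\alpha=\bar\alpha+o(1)$ with $\bar\alpha=O(1)$.*

*(i) If $\varepsilon w=\zeta$, $\beta=O(1)$, $\bar\alpha\asymp1$ and $|2(\beta-\alpha)+\zeta|\asymp1$, then*

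$$\alpha^+=\bar\alpha+o(1),\qquad \varepsilon\beta^+=\sqrt\theta\,\zeta+O(\varepsilon L).$$

*(ii) If $\varepsilon\beta=\zeta+O(\varepsilon L)$ and $w=O(1)$, then*

$$\alpha^+=-c_0\bar\alpha+o(1),\qquad \varepsilon\beta^+=c_0\zeta+O(\varepsilon L).$$

*Proof.* Put $e=(1,0)^\top$ and

$$
z_1=\varepsilon_1v,\qquad z_2=\varepsilon w,\qquad d=\beta-\alpha,\qquad\gamma=2d+z_2-z_1.
$$

Since $B_2=2e-B_1$, we have

$$
Ae=-(z_1+2\alpha)e+\alpha B_1,\qquad AB_1=\gamma e-(d+z_2)B_1.
$$

Let $p=e^\top Pe$, $h=e^\top PB_1$ and $g=B_1^\top PB_1$. Then $\alpha^+=h$, $\beta^+=g-h$, and

$$
p'=q+\theta v^2+\theta\alpha^2-2(z_1+2\alpha)p+2\alpha h-h^2, \tag{3.3}
$$

$$
h'=q+\theta v^2-\theta\alpha d+\alpha g+\gamma p-(g+d+z_1+z_2+2\alpha)h, \tag{3.4}
$$

$$
g'=2q+\theta(v^2+w^2+d^2)+2\gamma h-2(d+z_2)g-g^2. \tag{3.5}
$$

We derive fewer than ten successive estimates. Each holds after discarding a further interval of length at most $L/10$ at the left end. Thus all of them hold on $I_{j-1}$.

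*Step 1: $p=O(1)$.* In the coordinates $x=\xi e+uB_1$, the control problem in (R1) has dynamics

$$
\dot\xi=-(z_1+2\alpha)\xi+\gamma u,\qquad \dot u=\alpha\xi-(d+z_2)u+a,
$$

and running cost

$$
q|x|^2+\theta v^2(\xi+u)^2+\theta w^2u^2+\theta(\alpha\xi-du)^2+a^2.
$$

The continuous function $\gamma$ has constant sign, with $|\gamma|\asymp1$ in (i) and $\gamma\asymp1/\varepsilon$ in (ii). Start from $(\xi,u)=(1,0)$ and prescribe $u(t)=\lambda t(1-t)$ on $[0,1]$. The second equation determines $a$. Choose $\lambda$ so that $\xi(1)=0$. Then $\lambda=O(1)$ in (i), $\lambda=O(\varepsilon)$ in (ii), and $\xi=O(1)$ in both cases.

The terminal state is zero, so $p=O(\varepsilon^{-2})$ in (i) and $p=O(1)$ in (ii). In case (i), equation (3.3) and $2\alpha h-h^2\le\alpha^2$ give $p'\le C-cp$. After a further time $L/10$, we have $p=O(1)$ there too.

*Step 2: the large gain.* Since $P\ge0$, we have $|h|\le\sqrt{pg}=O(\sqrt g)$. Hence (3.5) gives $g'\le C\varepsilon^{-2}-g^2/2$. By Lemma 2.1, $g=O(1/\varepsilon)$, and so $h=O(\varepsilon^{-1/2})$.

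As a function of the fast time $s/\varepsilon$, the quantity $y=\varepsilon g$ solves $y'=f+2by-y^2$, where

$$
f=\theta\zeta^2+O(\varepsilon L+\varepsilon|h|),\qquad
b=\begin{cases}O(\varepsilon)&\text{in (i)},\\-\zeta+O(\varepsilon L)&\text{in (ii)}.\end{cases}
$$

On $[s-\varepsilon L,s]$ we have $\zeta=\zeta(s)+O(\varepsilon L)$. Formula (2.2) gives

$$
\varepsilon g=c_*\zeta+O\big(\varepsilon L+\varepsilon\sup|h|\big), \tag{3.6}
$$

where $c_*=\sqrt\theta$ in (i) and $c_*=c_0$ in (ii). In particular, $g\asymp1/\varepsilon$.

Equation (3.4) is now a linear equation for $h$, with damping at least $c/\varepsilon$ and source $O(1/\varepsilon)$. This improves the bound to $h=O(1)$. A second application of (3.6) proves both claims about $\beta^+=g-h$.

*Step 3: the small gain.* In case (i), equation (3.4) reads $h'=g(\bar\alpha-h)+o(1/\varepsilon)$. Hence $h=\bar\alpha+o(1)$.

In case (ii), put

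$$
h_*=-c_0\bar\alpha+\frac{2p}{1+c_0}.
$$

By (3.3), $h_*'=O(1)$. Using (3.6) and $\theta=c_0^2+2c_0$ in (3.4), we obtain

$$
\varepsilon(h-h_*)'=-(1+c_0)\zeta\,(h-h_*)+o(1).
$$

Thus $h=h_*+o(1)$. Substitution in (3.3) gives

$$
p'=(\theta-2c_0-c_0^2)\bar\alpha^2+\Big(\frac{4+4c_0}{1+c_0}-4\Big)\bar\alpha p-\frac{4p^2}{(1+c_0)^2}+o(1)
=-\frac{4p^2}{1+\theta}+o(1).
$$

By Lemma 2.1, $p=o(1)$ after a further time $L/10$. Therefore $h=-c_0\bar\alpha+o(1)$. ∎

#### 3.3.3 The cycle

We return to the original variables. Let

$$
s_0\in[T/2,T],\qquad M\ge\max\big\{16L/T,\ \sqrt{q/\varepsilon}\big\}. \tag{3.7}
$$

We call round $m$ *primed at $(s_0,M)$* if, for some constant $\sigma\in\mathcal S$,

$$
|\alpha_m|+|\beta_m-M|+|\sqrt\theta\,v_m-\sigma M|+|w_m|+|v_{m+1}|\le\sqrt\varepsilon\,M
\quad\text{on }[s_0-8L/M,\,s_0]. \tag{3.8}
$$

**Proposition 3.1.** *There are $0<\varepsilon_0<c$, depending only on $\theta$, $\eta$ and $\mathcal S$, such that the following holds for $\varepsilon\le\varepsilon_0$. If round $m$ is primed at $(s_0,M)$, then round $m+6$ is primed at $(s_0,M^+)$ for some $M^+\ge cM/\varepsilon$. Moreover,*

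$$
(\alpha_{m+j}+\beta_{m+j})(s_0)\ge2cM,\qquad j=0,\dots,5. \tag{3.9}
$$

*Proof.* Rescale at $(s_0,M)$ and relabel round $m$ as round $0$. By (3.7), the rescaled $q$ is at most $\varepsilon$. Write $\varphi=\varphi(\sigma)$. We claim that row $j$ of the following table holds on $I_{8-j}$. Entries that are constants are understood up to $o(1)$.

| $j$ | $\alpha_j$ | $\beta_j$ | $v_j$ | $w_j$ |
|---|---|---|---|---|
| 0 | $0$ | $1$ | $\sigma/\sqrt\theta$ | $0$ |
| 1 | $\sigma$ | $\varphi$ | $0$ | $O(\varepsilon)$ |
| 2 | $c_1\sigma$ | $-c_1\varphi$ | $O(\varepsilon)$ | $O(\varepsilon)$ |
| 3 | $c_1c_2\sigma$ | $c_1c_2\varphi$ | $O(\varepsilon)$ | $\zeta/\varepsilon$ |
| 4 | $c_1c_2\sigma$ | $\sqrt\theta\,\zeta/\varepsilon+O(L)$ | $O(\varepsilon)$ | $O(\varepsilon)$ |
| 5 | $-c_0c_1c_2\sigma$ | $c_0\sqrt\theta\,\zeta/\varepsilon+O(L)$ | $O(\varepsilon)$ | $O(1)$ |
| 6 | $c_0^2c_1c_2\sigma$ | $c_0^2\sqrt\theta\,\zeta/\varepsilon+O(L)$ | $\eta\hat\zeta/\varepsilon$ | $O(1)$ |

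Here $\zeta:=\varepsilon w_3$ and $\hat\zeta:=\varepsilon_1v_6$ satisfy

$$
\zeta=4c_1\varphi+o(1),\qquad \hat\zeta=4c_0c_1c_2\sigma+o(1),\qquad |\zeta'|+|\hat\zeta'|=O(1). \tag{3.10}
$$

Row 0 and the entry $v_1$ are the hypothesis (3.8). Every other entry follows from the preceding row, as we now check.

For $v$ and $w$ we use Lemma 3.2. Part (ii) applies to the two negative gains $\beta_2$ and $\alpha_5$, and it gives (3.10). Part (i) gives the remaining entries. Since $\alpha_6\asymp1$, it also gives $v_7=O(\varepsilon)$ on $I_1$.

For $\alpha$ and $\beta$, row 1 follows from Lemma 3.3(i). Rows 2 and 3 follow from Lemma 3.3(ii), since $\sigma>1>\varphi$. Row 4 follows from Lemma 3.4(i), because

$$
2(\beta_3-\alpha_3)+\zeta=2c_1\varphi\,\big(2-(r-1)c_2\big)+o(1)
$$

is bounded away from zero by Lemma 3.1. Rows 5 and 6 follow from Lemma 3.4(ii), applied with $\sqrt\theta\,\zeta$ and $c_0\sqrt\theta\,\zeta$ in place of $\zeta$.

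All bounds are uniform in $\sigma\in\mathcal S$ and independent of $m,s_0,M,T$ and $q$. Rows 0–5 give (3.9).

Now set

$$
\mu=\frac{c_0^2\sqrt\theta\,\zeta(0)}{\varepsilon}\asymp\frac1\varepsilon,\qquad
\sigma^+=\frac{\sqrt\theta\,v_6(0)}{\mu}=\frac{\eta\,\hat\zeta(0)}{c_0^2\,\zeta(0)}=H(\sigma)+o(1).
$$

By Lemma 3.1, $\sigma^+\in\mathcal S$ for small $\varepsilon$. The interval $[-8L/\mu,0]$ has length $O(\varepsilon L)$ and lies in $I_1$. By (3.10), both $\zeta$ and $\hat\zeta$ vary on it by $O(\varepsilon L)$. On this interval, for small $\varepsilon$,

$$
|\alpha_6|+|\beta_6-\mu|+|\sqrt\theta\,v_6-\sigma^+\mu|+|w_6|+|v_7|=O(L)\le\sqrt\varepsilon\,\mu .
$$

This is (3.8) for round $m+6$, with $M^+=\mu M$. ∎

#### 3.3.4 Main theorem

**Theorem 3.1.** *Let $\theta\in(0,1]$, and let $\eta$ and $\mathcal S$ be as in Lemma 3.1. There are $0<\varepsilon_0<c$ with the following property. Let $\varepsilon\le\varepsilon_0$, $q\ge0$, $T>0$, $\sigma_0\in\mathcal S$ and $M_0\ge\max\{16L/T,\sqrt{q/\varepsilon}\}$. Start fictitious play in Example 2.1 from the constant stabilizing gains*

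$$
K^{1,0}=(0,M_0),\qquad K^{2,0}=(0,-M_0),\qquad K^{3,0}=\operatorname{diag}\big(\sigma_0M_0/\sqrt\theta,\ 0\big).
$$

*Then, for all $m\ge1$, $s\in[T/2,T]$ and $x\in\mathbb R^2$,*

$$
\|P^{1,m}(s)\|\ge cM_0\Big(\frac c\varepsilon\Big)^{\lfloor m/6\rfloor},\qquad
V^{1,m}(0,x)\ge\frac{cTM_0}{4}\Big(\frac c\varepsilon\Big)^{\lfloor m/6\rfloor}.
$$

*If $\theta=1$ or $qT^2\le1/6$, the game has a unique linear equilibrium, and the error $\Psi^m$ relative to it tends to infinity.*

*Proof.* The initial closed-loop matrix is $-\operatorname{diag}(\varepsilon_1v_0,2M_0)$, which is stable. Since $\alpha_0=0$, equation (3.1) with zero initial value gives $0\le v_1\le\sqrt q\le\sqrt\varepsilon M_0$. Thus round $0$ is primed at $(s_0,M_0)$ for every $s_0\in[T/2,T]$.

By Proposition 3.1 and induction, round $6k$ is primed at $(s_0,M_k)$ for some $M_k\ge(c/\varepsilon)^kM_0$. Since

$$
\alpha_m+\beta_m=B_1^\top P^{1,m}B_1\le2\|P^{1,m}\|,
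$$

the first bound follows from (3.9). The second follows from (2.4) and $\operatorname{Tr}P\ge\|P\|$ for $P\ge0$. Existence of the equilibrium was shown in Example 2.1, and uniqueness in Proposition 2.1. Its value is finite, so $\Psi^m\to\infty$. ∎

**Remark 3.1.** The choice $\theta=q=1$, $\eta=1/2$ and $\sigma_0=2$ gives the game in the introduction. By Proposition 2.2, no identical-interest LQ game with $\Gamma=0$ has divergent iterates with fewer players or a smaller state dimension. The common cost of the profile $K^m$ is at least $V^{1,m+1}(0,x)$, so it also tends to infinity. Simultaneous updating is essential in this game, since updating one player at a time never increases the common cost.

**Remark 3.2.** The theorem is consistent with [1, Theorem 3.1], whose hypotheses exclude LQ games. It shows that the uniform Lipschitz hypothesis on the iterates can fail in this class, even with identical interests and an arbitrarily short horizon. The initial gain, or equivalently the size of the cross terms, depends on that horizon. We make no claim for $\theta=0$ or for averaged updates.

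## 4 A scalar example with a sharp threshold

When $\Gamma\ne0$, divergence occurs already in dimension one, from the zero policy and without state–control cross terms. In Example 2.2, players 1 and 2 then have a common gain $k$. We write $w$ for the gain of player 3. System (2.3) becomes

$$
p'=1+w^2+(1-\rho^2)k^2+2\big(1-\varepsilon w-(1-\rho)k\big)p-p^2,\qquad k^+=p-\rho k, \tag{4.1}
$$

$$
z'=\varepsilon^2\big(1+2(1+\rho)k^2\big)+2(1-2k)z-z^2,\qquad w^+=z/\varepsilon, \tag{4.2}
$$

with $p(0)=z(0)=0$. Write $p_m=P^{1,m}$ and $\nu=\sqrt{2(1-\rho)}$. Note that $(1-\rho)^2+1-\rho^2=\nu^2$.

**Theorem 4.1.** *Start fictitious play in Example 2.2 from the zero policy.*

*(i) If $-1<\rho\le1/2$, it converges for all $\varepsilon>0$ and $T>0$.*

*(ii) If $1/2<\rho<1$, there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $T>3L$, $m\ge2$ and $x\in\mathbb R$,*

$$
V^{1,m}(0,x)\ge c\,(T-3L)\Big(\frac{2(1-\nu)}{\varepsilon}\Big)^{\lfloor(m+1)/3\rfloor}.
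$$

*Proof of (i).* Let $U'=1+2U$ with $U(0)=0$. This is the cost coefficient of the zero profile, so $p_1\le U$ and $P^{3,1}\le U$. The cost coefficient $\Pi$ of a profile $(k^1,k^2,w)$ solves $\Pi'=E(k^1,k^2,w,\Pi)$ with $\Pi(0)=0$, where

$$
E=1+(k^1)^2+(k^2)^2+2\rho k^1k^2+w^2+2(1-k^1-k^2-\varepsilon w)\Pi.
$$

In (4.1) we have $p'=E(k^+,k,w,p)$ and $p=k^++\rho k$. Hence

$$
E(k^+,k^+,w,p)-p'=(2\rho-1)(k^+-k)^2\le0.
$$

The profile $(k_m,k_m,w_{m-1})$ therefore has cost coefficient at most $p_m$. This gives $P^{3,m+1}\le p_m$.

Assume that $p_1,\dots,p_m\le U$. Then $P^{3,m}\le U$, so $w_m^2-2\varepsilon w_mU\le0$. Also $k_m=\sum_{l=0}^{m-1}(-\rho)^lp_{m-l}$. Thus $(1-\rho^2)k_m$ lies in $[-\rho U,U]$ if $\rho\ge0$, and in $[0,(1-\rho)U]$ if $\rho<0$. Since $\nu\ge\max\{1,1-\rho\}$, in both cases

$$
(1-\rho^2)\big[(1-\rho^2)k_m^2-2(1-\rho)k_mU-U^2\big]=\big((1-\rho^2)k_m-(1-\rho)U\big)^2-\nu^2U^2\le0.
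$$

So $U$ is a supersolution of (4.1), and $p_{m+1}\le U$. By induction all iterates are bounded, and Proposition 2.1 applies. ∎

*Proof of (ii).* Put $\lambda=1-\nu\in(0,1)$ and fix $s_0\in[3L,T]$. For $M\ge1$, call round $m$ *primed at scale $M$* if, on $[s_0-2L/M,s_0]$,

$$
2k_m-1\ge\lambda M,\qquad k_m\le3M,\qquad 2\lambda M\le\varepsilon w_m\le5M,\qquad|\varepsilon w_m'|\le100M^2.
$$

By Lemma 2.1, $k_1=1+\sqrt2+o(1)$ and $\varepsilon w_1=2+o(1)$ on $[L,T]$. Together with (4.2), this shows that round $1$ is primed at scale $1$.

Suppose that round $m$ is primed at scale $M$, and put $M^+=w_m(s_0)\ge2\lambda M/\varepsilon$. Lemma 2.1 applied to (4.2), with $\bar f=C\varepsilon^2M^2$ and $\bar b=-\lambda M$, gives $w_{m+1}=O(\varepsilon M)$ on $[s_0-L/M,s_0]$.

Rescale at $(s_0,M^+)$. For small $\varepsilon$, the image of this interval contains $I_5$. The state cost and the uncontrolled drift coefficient become $O(\varepsilon)$. With $\delta=\varepsilon L$, we have on $I_5$

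$$
k_m=O(\varepsilon),\qquad w_m=1+O(\delta),\qquad w_{m+1}=O(\varepsilon^2).
$$

By (2.2), $k_{m+1}=1+O(\delta)$ on $I_4$.

If $k=\bar k+O(\delta)$ with $|\bar k|\asymp1$ and $w=O(\delta)$, formula (2.2) gives $k^+=\nu|\bar k|-\bar k+O(\delta)$ after time $L$. We apply this twice, and treat (4.2) as in the proof of Lemma 3.2. This yields

$$
\begin{aligned}
k_{m+2}&=-\lambda+O(\delta),&w_{m+2}&=O(\varepsilon)&&\text{on }I_3,\\
k_{m+3}&=\lambda(1+\nu)+O(\delta),&\varepsilon w_{m+3}&=4\lambda+o(1)&&\text{on }I_2.
\end{aligned}
$$

By (4.2), $|\varepsilon w_{m+3}'|\le32\lambda^2+o(1)$ on $I_2$. All bounds are independent of $m,M,s_0$ and $T$. Hence, for small $\varepsilon$, round $m+3$ is primed at scale $M^+$.

Finally, the rescaled values of $p_{m+1},p_{m+2},p_{m+3}$ at $0$ are, up to $O(\delta)$, the positive numbers

$$
1,\qquad \nu-\nu^2/2,\qquad \lambda(\nu+\nu^2/2).
$$

By induction, in the original variables, $p_m(s_0)\ge2c\,(2\lambda/\varepsilon)^{\lfloor(m+1)/3\rfloor}$ for $m\ge2$. Integration over $s_0\in[3L,T]$ in (2.4) completes the proof. ∎
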